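# STOCHASTIC APPROXIMATION FOR NONEXPANSIVE MAPS WITHOUT FIXED POINTS: THE RATE AND DIRECTION OF ESCAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration

$$x^{k+1}=x^k+\gamma(k)\big(F(x^k,\xi^k)-x^k\big)$$

when each map $F(\cdot,\xi)$ is nonexpansive but the mean map $T$ need not have a fixed point. The noise can then be as large as the diverging iterates. We prove that nevertheless, for every norm on $\mathbb R^n$, the ratio $\|x^k\|/\sum_{j<k}\gamma(j)$ converges with probability 1 to $\inf_x\|T(x)-x\|$. This requires only ergodic samples, a first moment, and stepsizes that decrease to zero with infinite sum. The normalized iterates themselves converge for strictly convex norms, and for finite semialgebraic families in polyhedral norms. We give asynchronous versions and counterexamples showing the role of the hypotheses. For finite families, we also prove that the rate of escape is continuous in a constant stepsize $\gamma\in[0,1)$. The main tool is a substitute for the missing fixed point, supported on a face of the dual unit ball.

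**Key words.** stochastic approximation, nonexpansive maps, minimal displacement, Q-learning

**AMS subject classifications.** 62L20, 47H09

## 1. Introduction

Abounadi, Bertsekas, and Borkar (2002) analyzed the algorithm

$$x_i^{k+1}=x_i^k+\gamma_i(k)\big(F_i(x^k,\xi^k)-x_i^k\big),\qquad i=1,\dots,n, \tag{1}$$

under two structural hypotheses: every sample map $F(\cdot,\xi)$ is nonexpansive, and $T(x)=E[F(x,\xi)]$ has a unique fixed point. They used the first hypothesis to show that the noise cannot drive the iterates to infinity. We ask the opposite question. If the mean dynamics go to infinity, can the noise hold the iterates back, speed them up, or deflect them?

Let $\gamma_i(k)\in[0,1]$, and put

$$\gamma(k)=\frac1n\sum_i\gamma_i(k),\qquad t_k=\sum_{j<k}\gamma(j).$$

The algorithm is *synchronous* if $\gamma_i(k)=\gamma(k)$ for all $i$. In the asynchronous case, a component that is not updated has stepsize zero.

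The noiseless theory is due to Pazy (1971) and Kohlberg and Neyman (1981). The ratio $\|T^k(0)\|/k$ tends to the minimal displacement $\rho=\inf_x\|T(x)-x\|$, and $T^k(0)/k$ converges when the norm on $\mathbb R^n$ is strictly convex. Recent convergence results for (1), such as those of Bravo and Cominetti (2024) and Cortild, Cartis, and Peypouquet (2026), assume that a fixed point exists. The closest stochastic result without this assumption is that of Paeng, Park, and Ryu (2023). They extend Pazy's theorem to random coordinate updates of a single averaged map on a Hilbert space.

In their setting the noise is bounded by a multiple of the residual $\|T(x^k)-x^k\|$. In (1) it can be of order $\|x^k\|$, hence of order $t_k$. The fluctuation over one unit of ODE time is then of order $t_k\sqrt{\gamma(k)}$. For $\gamma(k)=k^{-\alpha}$ with $\alpha<2/3$, this tends to infinity, whereas the motion to be detected is of order one.

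We obtain the following answers.

- The rate of escape is exactly $\rho$ in every finite-dimensional norm (Propositions 3.1 and 3.2).
- The vector $x^k/t_k$ has the same limit as $T^k(0)/k$ if the norm is strictly convex. The same holds for a polyhedral norm and finitely many semialgebraic sample maps (Propositions 4.1 and 4.2). For such families, every $\|\cdot\|_p$ with $1\le p\le\infty$ is therefore covered.
- The rate can be wrong if only $T$ is nonexpansive, or if the dimension is infinite. The direction can be wrong without semialgebraicity (section 5).
- For finitely many sample maps, the rate of escape is a continuous function of a constant stepsize on $[0,1)$, but it can jump at 1 (Proposition 7.1).

The analysis of the rate has three steps:

1. restricting all the sample maps to a common face of the dual unit ball;
2. finding, by induction on dimension, a face that carries a substitute for a fixed point, at which the noise is integrable and independent of the iterate;
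3. comparing the iterates with this object from below, and with a point of nearly minimal displacement from above.

The deterministic antecedent of step 2 is a theorem of Gaubert and Vigeral (2012). For $\rho>0$, it gives a horofunction $h$ with $h(T(x))\ge h(x)+\rho$. Like them, we start from discounted fixed points. Their inequality concerns only the mean map, and the induction over faces is what gives us control of the samples. In step 3 we subtract filtered noise, as do Tsitsiklis (1994) and Bravo and Cominetti (2024).

## 2. Lemmas on faces

Let $K\subset\mathbb R^n$ be nonempty, compact, and convex, and let

$$N(x)=\max_{\ell\in K}\langle\ell,x\rangle .$$

Examples are all norms, the span seminorm, and $N(x)=\max_i x_i$. The following assumption is in force except in Examples 5.1 and 5.3.

**ASSUMPTION 2.1.** *The map $F$ is measurable, $F(x,\xi)$ is integrable for each $x$, and*

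$$N\big(F(x,\xi)-F(y,\xi)\big)\le N(x-y)\qquad\forall\,x,y,\xi .$$

Put $T(x)=E[F(x,\xi)]$ and $\rho=\inf_xN(T(x)-x)$.

Let $A(K)$ be the finite-dimensional space of affine functions on $K$, with the pointwise order and the sup-norm. A self-map $G$ of $A(K)$ is *topical* if it is monotone and $G(f+c)=Gf+c$ for constants $c$. Topical maps are nonexpansive.

Each element of $A(K)$ has the form $\hat x+c$, where $\hat x(\ell)=\langle\ell,x\rangle$. Define

$$F_\xi(\hat x+c)=\widehat{F(x,\xi)}+c.$$

The inequality $\hat x+c\le\hat y+d$ means $N(x-y)\le d-c$. Hence $F_\xi$ is well defined and topical. Writing $T$ also for its mean, we have

$$\rho=\inf_{f\in A(K)}\max_K\,(Tf-f). \tag{2}$$

Evaluation at a minimizer of $f$ shows that $\rho\ge\min T0>-\infty$.

A *face* of $K$ is a nonempty convex subset that contains every segment of $K$ whose relative interior it meets. Faces are compact, a face of a face is a face, and a proper face has smaller dimension. For a face $\Lambda$ and a topical map $G$, define

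$$G^\Lambda f(\ell)=\inf\{Gg(\ell):g\in A(K),\ g\ge f\text{ on }\Lambda\},\qquad f\in A(\Lambda),\ \ell\in\Lambda .$$

The value $-\infty$ is allowed. Clearly

$$Gg\ge G^\Lambda(g|_\Lambda)\quad\text{on }\Lambda . \tag{3}$$

This construction is akin to the boundary extension of Burbanks, Nussbaum, and Sparrow (2003). The separation argument below is standard for semicontinuous affine functions; see Alfsen (1971).

**LEMMA 2.1.**

(a) *There is a nonincreasing sequence $g_j\in A(K)$, depending only on $\Lambda$ and tending to 0 on $\Lambda$, such that $G^\Lambda f=\lim_jG(\bar f+g_j)|_\Lambda$ for every topical $G$ and every affine extension $\bar f$ of $f$.*

(b) *Suppose that, for some $f$, the function $G^\Lambda f$ is finite on a set $D$, and that $\Lambda$ is the smallest face containing $D$. Then $G^\Lambda$ is a topical self-map of $A(\Lambda)$.*

*Proof.* Let $\mathcal G$ be the set of $g\in A(K)$ that are positive on $\Lambda$. Given $g,g'\in\mathcal G$, let $C$ be the sum of $\{0\}\times[0,\infty)$ and the convex hull of their graphs. This set is closed and convex. Since $\Lambda$ is a face, every point of $C$ over $\Lambda$ has positive height.

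Thus a hyperplane strictly separates $C$ from the compact set $\Lambda\times\{0\}$. It is not vertical, since both sets have points over $\Lambda$. It is therefore the graph of a member of $\mathcal G$ lying below $g$ and $g'$ on all of $K$.

Take a countable dense subset of $\mathcal G$, and choose $g_j\in\mathcal G$ below $g_{j-1}$ and below the $j$th member of this subset. If $g\ge0$ on $\Lambda$ and $\epsilon>0$, then $g_j\le g+\epsilon$ on $K$ for large $j$. This proves (a).

For a nonincreasing sequence of affine functions, the set where the limit is finite is empty or a face. In (b) this set contains $D$, so it equals $\Lambda$. By nonexpansiveness it is the same for every $f$. The limits are therefore affine, and topicality follows from the definition. □

For a sequence $u_j\in A(K)$ that is uniformly bounded above, define the upper limit

$$u^*(\ell)=\sup\{\limsup_j u_j(\ell_j):\ell_j\in K,\ \ell_j\to\ell\},$$

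and let $\operatorname{dom}u^*=\{u^*>-\infty\}$.

**LEMMA 2.2.**

(a) *For $g\in A(K)$, we have $\sup_K(u^*-g)=\limsup_j\max_K(u_j-g)$.*

(b) *If $G$ is topical and $g\ge u^*$, then $Gg$ dominates the upper limit of $Gu_j$.*

(c) *If $\max u_j=0$ and $\|u_j\|\to\infty$, then, after passing to a subsequence, $\operatorname{dom}u^*$ is a nonempty subset of a proper face.*

*Proof.* Part (a) follows by taking a convergent subsequence of maximizers. In (b) it gives $u_j\le g+o(1)$, and hence $Gu_j\le Gg+o(1)$.

For (c), pass to a subsequence with $u_j/\|u_j\|\to v$. Then $v\le0$ and $v\ne0$, and $u^*=-\infty$ wherever $v<0$. So $\operatorname{dom}u^*$ lies in the proper face $\{v=0\}$. It is nonempty by (a). □

We can now construct the substitute for a fixed point.

**PROPOSITION 2.1.** *There exist a face $\Lambda$, a function $z\in A(\Lambda)$, and an integrable $A(\Lambda)$-valued variable $a(\xi)$ with $E[a(\xi)]\equiv\rho$, with the following property. For almost every $\xi$, all $f\in A(K)$, and all $c\in\mathbb R$,*

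$$f\ge z+c\ \text{ on }\Lambda\quad\Longrightarrow\quad F_\xi f\ge z+c+a(\xi)\ \text{ on }\Lambda . \tag{4}$$

*Proof.* We prove this for every integrable family of topical maps, with $\rho$ defined by (2), by induction on $\dim K$.

By the contraction principle, there is a $z_j$ with $Tz_j=(1+1/j)z_j$. By (2), $(\max z_j)/j\ge\rho$. Hence $u_j=z_j-\max z_j$ satisfies

$$\max u_j=0,\qquad Tu_j\ge(1+1/j)u_j+\rho . \tag{5}$$

Suppose that a subsequence converges to some $z$, as happens in dimension zero. Then $Tz\ge z+\rho$, and we may take $\Lambda=K$ and $a(\xi)=F_\xi z-Tz+\rho$.

Otherwise $\|u_j\|\to\infty$. Pass to the subsequence of Lemma 2.2(c), and let $\Lambda$ be the smallest face containing $\operatorname{dom}u^*$. It is proper, and $\sup u^*=0$. By (5) and Lemma 2.2(b), $g\ge u^*$ implies $Tg\ge u^*+\rho$. Since $u^*=-\infty$ off $\Lambda$, it follows that, for $f\in A(\Lambda)$,

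$$f\ge u^*+c\ \text{ on }\Lambda\quad\Longrightarrow\quad T^\Lambda f\ge u^*+c+\rho\ \text{ on }\Lambda. \tag{6}$$

Taking $f=0$ and $c=0$, we see from Lemma 2.1(b) that $T^\Lambda$ is topical.

By Lemma 2.1(a) and monotone convergence,

$$E[F^\Lambda_\xi f(\ell)]=T^\Lambda f(\ell)>-\infty.$$

Apply this with $f=0$ at the points of an affine basis of $\Lambda$. No proper face of $\Lambda$ contains these points. Thus, by Lemma 2.1(b), the maps $F_\xi^\Lambda$ are topical outside a null set, and they form an integrable family with mean $T^\Lambda$.

Iterating (6) gives $\max(T^\Lambda)^k0\ge k\rho$. On the other hand, $T^\Lambda f\le f+r$ implies $(T^\Lambda)^k0\le f-\min f+kr$, so $r\ge\rho$. The value (2) for $T^\Lambda$ is therefore at least $\rho$.

Apply the induction hypothesis to $F_\xi^\Lambda$, and subtract a nonnegative constant from the resulting $a$ to make its mean $\rho$. By (3), the conclusion passes to $F_\xi$. □

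*Remark* 2.1. Taking expectations in (4) shows that $h(x)=\min_\Lambda(\hat x-z)$ satisfies $h(T(x))\ge h(x)+\rho$. If $N$ is a norm and $\rho>0$, then $h$ is unbounded above, so $\Lambda$ is proper. Up to sign and normalization, such functions are the Busemann points described by Walsh (2007). Thus, in finite dimension, the horofunction of Gaubert and Vigeral can always be taken to be a Busemann point.

## 3. Analysis of the rate of escape

In the synchronous case $N$ is arbitrary. In the asynchronous case we always take $N(x)=\|x\|_\infty$ or $N(x)=\max_ix_i$, so that the extreme points of $K$ are among the vectors $\pm e_i$. In either case, $f^k=\widehat{x^k}$ satisfies

$$f^{k+1}(\ell)=(1-\gamma_\ell(k))f^k(\ell)+\gamma_\ell(k)\,F_{\xi^k}f^k(\ell)$$

at each extreme point $\ell$. Here $\gamma_\ell$ is one of the sequences $\gamma_i$, so $\gamma_\ell(k)\le n\gamma(k)$.

Let $b(\xi)$ be an integrable random affine function on a face. On the extreme points of that face, define $W^0=0$ and

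$$W^{k+1}(\ell)=(1-\gamma_\ell(k))W^k(\ell)+\gamma_\ell(k)\,b(\xi^k)(\ell)-\gamma(k)\,E[b](\ell).$$

Put

$$w_k=\sup_\ell|W^k(\ell)|,\qquad e_k(b)=w_k+n\sum_{j<k}\gamma(j)w_j .$$

**LEMMA 3.1.** *Suppose that (4) holds for each $\xi^k$. Let $g\in A(K)$ and $b_g(\xi)=F_\xi g-g$. Then*

$$\min_\Lambda(f^k-z)\ge\min_\Lambda(f^0-z)+\rho t_k-e_k(a), \tag{7}$$

$$\max_K(f^k-g)\le\max_K(f^0-g)+t_k\max_K(Tg-g)+e_k(b_g). \tag{8}$$

*Proof.* Take $b=a$, and let $m_k$ be the infimum of $f^k-z-W^k$ over the extreme points of $\Lambda$. Then $f^k\ge z+m_k-w_k$ at these points, and hence on $\Lambda$. By (4), at each such point,

$$
\begin{aligned}
f^{k+1}-z-W^{k+1}
&=(1-\gamma_\ell(k))(f^k-z-W^k)+\gamma_\ell(k)\big(F_{\xi^k}f^k-z-a(\xi^k)\big)+\gamma(k)\rho\\
&\ge m_k-\gamma_\ell(k)w_k+\gamma(k)\rho .
\end{aligned}
$$

Thus $m_{k+1}\ge m_k+\gamma(k)(\rho-nw_k)$, which gives (7).

For (8), reverse the inequalities and use the fact that $f\le g+c$ implies $F_\xi f\le g+c+b_g(\xi)$. □

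The error terms are formed from fixed functions of the samples. The size of the iterates no longer enters them.

### 3.1. The synchronous case

**ASSUMPTION 3.1.** *The algorithm is synchronous, $\{\xi^k\}$ is stationary and ergodic with the marginal law of $\xi$, and $\gamma(k)$ is nonincreasing, with $\gamma(k)\to0$ and $t_k\to\infty$.*

**LEMMA 3.2.** *Let Assumption 3.1 hold, except that $\gamma(k)$ may decrease to any $\gamma_\infty\ge0$. For each integrable $b$ and each $\epsilon>0$, there is a $C$, independent of the stepsizes, such that*

$$\limsup_k e_k(b)/t_k\le\epsilon+C\gamma_\infty\qquad\text{w.p.1}.$$

*Proof.* Let $v_k=b(\xi^k)-E[b]$, and put

$$A_k=\frac1L\sum_{i=0}^{L-1}v_{k+i},\qquad S_k=\sum_{i=0}^{L-2}\frac{L-1-i}{L}\,v_{k+i}.$$

Then $v_k=A_k+S_k-S_{k+1}$. By the ergodic theorem we may fix $L$ with $nE\|A_0\|\le\epsilon$. The affine functions $Z^k=W^k+\gamma(k)S_k$ satisfy

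$$Z^{k+1}=(1-\gamma(k))Z^k+\gamma(k)A_k+\gamma(k)^2S_k-(\gamma(k)-\gamma(k+1))S_{k+1}.$$

Taking norms and summing gives

$$
\begin{aligned}
\|Z^k\|+\sum_{j<k}\gamma(j)\|Z^j\|\le{}&\|Z^0\|+\sum_{j<k}\gamma(j)\big(\|A_j\|+\gamma(j)\|S_j\|\big)\\
&+\sum_{j<k}(\gamma(j)-\gamma(j+1))\|S_{j+1}\|.
\end{aligned}
$$

The last series has finite expectation, so it converges w.p.1. By summation by parts, Cesàro convergence implies convergence of averages with nonincreasing, nonsummable weights. The ergodic theorem therefore applies to the $\gamma$-weighted averages of $\|A_j\|$ and $\|S_j\|$. Also $\gamma(k)\|S_k\|/t_k\le\|S_k\|/k\to0$. Returning from $Z^k$ to $W^k$, we obtain

$$\limsup_k e_k(b)/t_k\le nE\|A_0\|+2n\gamma_\infty E\|S_0\|. \qquad\square$$

**PROPOSITION 3.1.** *Under Assumption 3.1, w.p.1,*

$$\frac{N(x^k)}{t_k}\to\rho,\qquad\frac{\langle\ell,x^k\rangle}{t_k}\to\rho\quad\forall\,\ell\in\Lambda . \tag{9}$$

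*The face $\Lambda$ depends only on $F$ and the law of $\xi$.*

*Proof.* Divide (7) and (8) by $t_k$ and apply Lemma 3.2. Then let $g$ run through a minimizing sequence in (2), and use $\langle\ell,x^k\rangle\le N(x^k)$. □

Lemma 3.1 also applies to the noiseless family $T$, with $\gamma(k)\equiv1$, the same $\Lambda$ and $z$, and $a\equiv\rho$. Hence (9) holds with $T^k(0)/k$ in place of $x^k/t_k$.

### 3.2. The asynchronous case

Here we use a deterministic hypothesis, which also admits synchronous iterations.

**ASSUMPTION 3.2.** *The variable $\xi$ takes values in a finite set $\Omega$, with probabilities $p_\omega>0$. We have $\gamma(k)\to0$ and $t_k\to\infty$. For all $i$ and $\omega$, the numbers*

$$\beta_{i\omega}(k)=\gamma_i(k)I(\xi^k=\omega)-\gamma(k)p_\omega$$

*satisfy*

$$\lim_{k\to\infty}\ \max_{m\ge k:\ t_m\le t_k+2}\ \Big|\sum_{j=k}^{m-1}\beta_{i\omega}(j)\Big|=0. \tag{10}$$

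*Remark* 3.1. Suppose that $\xi^k$ has the law of $\xi$ and is independent of the past and of the current stepsizes. Suppose also that $\sum_k\gamma_i(k)^2<\infty$. By martingale convergence, (10) then holds w.p.1 provided it holds with $\gamma_i(j)-\gamma(j)$ in place of $\beta_{i\omega}(j)$. This balance between the components is the purpose of Assumptions 3.3 and 3.4 of Abounadi, Bertsekas, and Borkar (2002).

For example, let each component use stepsize $1/\nu$ at its $\nu$th update and have a positive limiting update frequency. Then $\sum_{j<k}\gamma_i(j)-\log k$ converges for each $i$, and the balance condition follows.

**LEMMA 3.3.** *Under Assumption 3.2, the sequences defined by $\eta^0_{i\omega}=0$ and*

$$\eta^{k+1}_{i\omega}=(1-\gamma_i(k))\eta^k_{i\omega}+\beta_{i\omega}(k) \tag{11}$$

*tend to zero.*

*Proof.* Let $\epsilon_k$ be the maximum in (10). For $m\ge k$ with $t_m\le t_k+2$, summation by parts gives

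$$|\eta^m_{i\omega}|\le|\eta^k_{i\omega}|\prod_{j=k}^{m-1}(1-\gamma_i(j))+2\epsilon_k .$$

For large $k$, choose $m$ with $1\le t_m-t_k\le2$. Summing (10) over $\omega$ shows that the product is then at most $e^{-1/2}$. Apply this bound on successive intervals. □

**PROPOSITION 3.2.** *The limits (9) hold along every sequence satisfying Assumption 3.2.*

*Proof.* If $\gamma_\ell=\gamma_i$, then $W^k(\ell)=\sum_\omega\eta^k_{i\omega}\,b(\omega)(\ell)$. Thus $w_k\to0$ and $e_k(b)=o(t_k)$. Now argue as for Proposition 3.1. □

## 4. Convergence theorems for the normalized iterates

**PROPOSITION 4.1.** *Let $N$ be a strictly convex norm, let the algorithm be synchronous, and let Assumption 3.1 or 3.2 hold. Then $x^k/t_k\to\lim_mT^m(0)/m$, w.p.1 in the former case.*

*Proof.* Fix $\ell\in\Lambda$. Both sequences are bounded, and each of their limit points $v$ satisfies $N(v)=\langle\ell,v\rangle=\rho$. Strict convexity allows only one such $v$. □

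For a polyhedral norm, (9) need not determine the limit, and a different comparison is required.

**PROPOSITION 4.2.** *Let $K$ be a polytope that spans $\mathbb R^n$, let Assumption 3.2 hold, and let each $F(\cdot,\omega)$ be semialgebraic. Then*

$$x^k/t_k\to\chi:=\lim_mT^m(0)/m .$$

The existence of $\chi$ is known (Neyman (2003); Bolte, Gaubert, and Vigeral (2015)), by the method of Bewley and Kohlberg (1976). We use two standard facts from Bochnak, Coste, and Roy (1998):

- Sets defined by first-order formulas in semialgebraic data are semialgebraic.
- A semialgebraic function of one variable has, near $+\infty$, a convergent Puiseux expansion, which can be differentiated term by term.

We first reduce to monotone maps. Let $\ell_1,\dots,\ell_d$ be the vertices of $K$, and let $Jx=(\langle\ell_r,x\rangle)_r$. The map $J$ is injective. Put

$$\tilde F_r(y,\omega)=\inf_x\Big\{\langle\ell_r,F(x,\omega)\rangle+\max_q\big(y_q-\langle\ell_q,x\rangle\big)\Big\}.$$

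Assumption 2.1 gives $\tilde F(Jx,\omega)=JF(x,\omega)$. The map $\tilde F(\cdot,\omega)$ is monotone and commutes with the addition of constants, so it is finite everywhere. It is also semialgebraic. Finally, $Jx^k$ obeys (1) for $\tilde F$, with stepsizes $\gamma_{\ell_r}$. We may therefore assume that each $F(\cdot,\omega)$ is topical on $\mathbb R^n$.

Write $H_{i\omega}(y)=F_i(y,\omega)-y_i$. Topicality gives

$$y_j-y_i\le y'_j-y'_i\ \ \forall j\quad\Longrightarrow\quad H_{i\omega}(y)\le H_{i\omega}(y'). \tag{12}$$

Let $z(s)$ solve $T(z)=(1+1/s)z$. This curve is semialgebraic, and $\|z(s)\|_\infty\le s\|T(0)\|_\infty$. Hence $z(s)/s$ and $\dot z(s)$ have a common limit $\chi$. It follows that $T(z(s))=z(s+1)+o(1)$, so nonexpansiveness gives $T^m(0)/m\to\chi$.

The next lemma produces a curve along which the drift has slack proportional to the size of the noise. It does so by reading different gaps between the components of $z$ at slightly different times. A related insensitivity, to relative perturbations of the transitions of a finite game, was proved by Solan (2003).

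**LEMMA 4.1.** *For each $\epsilon>0$, there are a $\delta>0$ and a smooth curve $Y$ such that, for all $i$ and all large $t$,*

$$|\dot Y_i(t)-\chi_i|\le\epsilon,\qquad\sum_\omega\Big(p_\omega H_{i\omega}(Y(t))+\delta|H_{i\omega}(Y(t))|\Big)\le\chi_i+\epsilon .$$

*Proof.* The functions $\dot z_i$ are eventually ordered. Relabel the components so that every gap $d_i=z_{i+1}-z_i$ is eventually nondecreasing. For $\theta\in(0,1)$, define

$$Y_1(t)=z_1(t),\qquad Y_{i+1}(t)-Y_i(t)=d_i(\theta^{2i+1}t).$$

Fix $\theta$ close enough to 1 for the first assertion to hold.

Fix $i$, put $\sigma=\theta^{2i}t$, and let $s\in[\theta\sigma,\sigma/\theta]$. Then $Y_{j+1}(t)-Y_j(t)\le d_j(s)$ for $j\ge i$, and the reverse inequality holds for $j<i$. Consequently $Y_j(t)-Y_i(t)\le z_j(s)-z_i(s)$ for every $j$. With $h_\omega(s)=H_{i\omega}(z(s))$, (12) gives

$$H_{i\omega}(Y(t))\le\min\{h_\omega(\theta\sigma),\,h_\omega(\sigma),\,h_\omega(\sigma/\theta)\}. \tag{13}$$

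For $\delta<\min_\omega p_\omega$, the function $\psi_\omega(r)=p_\omega r+\delta|r|$ is increasing. If $h_\omega$ is bounded near infinity, then (13) yields

$$\psi_\omega(H_{i\omega}(Y(t)))\le p_\omega h_\omega(\sigma)+C\delta, \tag{14}$$

with $C$ independent of $\delta$.

Otherwise $h_\omega(s)\sim cs^q$ with $c\ne0$ and $q>0$. If $c>0$, use the first term in (13) and take $\delta$ so small that $(p_\omega+\delta)\theta^q<p_\omega$. If $c<0$, use the third term and require $(p_\omega-\delta)\theta^{-q}>p_\omega$. In both cases (14) holds for large $t$, even with $C=0$.

Sum (14) over $\omega$. Since $\sum_\omega p_\omega h_\omega(\sigma)=z_i(\sigma)/\sigma\to\chi_i$, a sufficiently small $\delta$ works for every $i$. □

*Proof of Proposition* 4.2. Fix $\epsilon>0$, and take $Y$ and $\delta$ from Lemma 4.1. The functions $b_{i\omega}(t)=H_{i\omega}(Y(t))$ are Lipschitz for large $t$. Choose $0<\kappa\le\min\{\delta,\epsilon\}$ so small that each

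$$V_i(t)=\kappa\Big(1+\sum_\omega|b_{i\omega}(t)|\Big)$$

is $\epsilon$-Lipschitz. The functions $c_{i\omega}=b_{i\omega}+V_i$ are then Lipschitz and satisfy $\sum_\omega p_\omega c_{i\omega}\le\chi_i+2\epsilon$. For a constant $C$, put

$$\bar Y^k_i=Y_i(t_k)+5\epsilon t_k+C,\qquad B_i^k=\bar Y_i^k-V_i(t_k)+\sum_\omega c_{i\omega}(t_k)\eta^k_{i\omega}.$$

Since $c_{i\omega}=O(V_i)$, Lemma 3.3 gives $B^k\le\bar Y^k$ for large $k$.

Suppose that $x^k\le B^k$ for such a $k$. Then $F_i(x^k,\omega)\le\bar Y_i^k-V_i(t_k)+c_{i\omega}(t_k)$. By (1) and (11),

$$x_i^{k+1}\le\bar Y_i^k-V_i(t_k)+\sum_\omega c_{i\omega}(t_k)\big(\eta_{i\omega}^{k+1}+\gamma(k)p_\omega\big).$$

Subtracting this from $B_i^{k+1}$, we obtain

$$B_i^{k+1}-x_i^{k+1}\ge\gamma(k)\big[(\chi_i+4\epsilon)-\epsilon-o(1)-(\chi_i+2\epsilon)\big].$$

The $o(1)$ term comes from the increments of $c_{i\omega}$ multiplied by $\eta_{i\omega}^{k+1}$.

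There is therefore a $k_0$, independent of $C$, from which onward the inequality $x^k\le B^k$ propagates. Choose $C$ so that it holds at $k_0$. Then $\limsup_kx_i^k/t_k\le\chi_i+6\epsilon$. The same argument for the maps $-F(-x,\omega)$ gives the lower bound. Let $\epsilon\to0$. □

## 5. Counterexamples

In this section the algorithm is synchronous, $x^0=0$, the $\xi^k$ are independent fair signs, and

$$\gamma(k)=(k+1)^{-\alpha},\qquad \tfrac12<\alpha<\tfrac23 .$$

These stepsizes are square summable. All three examples use the sup-norm and exploit the bias of a maximum of noisy estimates, familiar from Thrun and Schwartz (1993).

Let $R_j=8^j$, and write $I_j=[k_j,k_j')$ for the set of integers $k$ with $3R_j\le t_k<7R_j$. Given deterministic numbers $c_k\in[1,7]$, define on each $I_j$

$$S_{k_j}=0,\qquad S_{k+1}=(1-\gamma(k))S_k+\gamma(k)c_k\xi^k,\qquad Z_j=\sum_{k\in I_j}\gamma(k)S_k^+ .$$

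**LEMMA 5.1.** *We have $\limsup_jZ_j=\infty$ w.p.1.*

*Proof.* Let $\sigma_k^2=E[S_k^2]$ and $\Sigma_j=\sum_{I_j}\gamma(k)\sigma_k$. On $I_j$ the stepsizes are of order $R_j^{-\alpha/(1-\alpha)}$. For $t_k\ge4R_j$, the samples in the last unit of time contribute at least a constant multiple of $\gamma(k)$ to $\sigma_k^2$. Hence

$$\Sigma_j\ge cR_j^{\,1-\alpha/(2-2\alpha)}\to\infty .$$

Khintchine's inequality gives $E[Z_j]\ge\Sigma_j/4$, and Minkowski's inequality gives $E[Z_j^2]\le\Sigma_j^2$. By the Paley–Zygmund inequality, $P(Z_j\ge\Sigma_j/8)\ge1/64$. The $Z_j$ are independent, so the Borel–Cantelli lemma applies. □

If $D_{k+1}=(1-\gamma(k))D_k+\gamma(k)\,r\,c_k\xi^k$ on $I_j$ for some $r>0$, then solving the recursion gives

$$\sum_{k\in I_j}\gamma(k)D_k^+\ge rZ_j-|D_{k_j}|. \tag{15}$$

*Example* 5.1 (nonexpansiveness of the mean is not enough). For $x=(s,y,v)$, let $m=\max\{y,v\}$ and

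$$F(x,\xi)=(s+1,\ m+\xi s,\ m).$$

The mean is nonexpansive with $\rho=1$, and the noise is bounded by $\|x\|_\infty$. Here $s^k=t_k$ and $v^{k+1}=v^k+\gamma(k)D_k^+$, where $D_k=y^k-v^k$. Apply (15) with $r=R_j$ and $c_k=t_k/R_j$. It gives $v^{k_j'}+|D_{k_j}|\ge R_jZ_j$. Thus $\limsup_k\|x^k\|_\infty/t_k=\infty$ w.p.1.

*Example* 5.2 (semialgebraicity cannot be dropped). Let $\phi=R_j$ on $[2R_j,8R_j]$ for $j\ge0$. Interpolate linearly between these intervals, and put $\phi=1$ on $(-\infty,2]$. With the same notation, let

$$F(x,\xi)=\big(s+1,\ m+\xi\phi(s-\xi m),\ m\big).$$

The middle component has partial derivatives $\xi\phi'$ and $1-\phi'$ in $(s,m)$. Since $0\le\phi'\le1$, both sample maps are nonexpansive. Also $T^k(0)=(k,0,0)$.

Suppose that $x^k/t_k\to(1,0,0)$. For large $j$ we then have $|y^k|,|v^k|\le R_j$ on $[k_j,k'_j]$. So on $I_j$ the middle component of $F$ equals $m+\xi R_j$, and (15) with $c_k=1$ forces $Z_j\le3$. By Lemma 5.1, this convergence has probability zero.

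*Example* 5.3 (finite dimension is needed). For $x=(v,y_1,y_2,\dots)\in\ell_\infty$, let $r_j=R_j/2$ and $m(x)=\min\{v,\inf_j(y_j+r_j)\}$. Define

$$F_v(x,\xi)=m(x)+1,\qquad F_{y_j}(x,\xi)=\big(m(x)+1-(1+\xi)r_j\big)^+ .$$

Both sample maps are nonexpansive. The function $m$ is 1-Lipschitz, $m(T(x))\ge m(x)+1$, and $\|T(0)\|_\infty=1$. Hence $\rho=1$.

By induction, the iterates satisfy $0\le y^k_j\le v^k\le y^k_j+2r_j$. Therefore $\|x^k\|_\infty=v^k$ and $m(x^k)\ge v^k/2$.

Suppose that $v^k/t_k\to1$. For large $j$, the truncation in $F_{y_j}$ is then inactive on $I_j$. So $D_k=v^k-y_j^k-r_j$ satisfies (15) with $r=r_j$, $c_k=1$, and $|D_{k_j}|\le r_j$. Since $v^{k+1}\le v^k+\gamma(k)(1-D_k^+)$, we get

$$0\le v^{k'_j}\le t_{k'_j}-r_j(Z_j-1).$$

This makes $Z_j$ bounded. Thus the event $\|x^k\|_\infty/t_k\to\rho$ has probability zero.

## 6. Application to Q-learning algorithms

Consider finitely many states $i$ and controls $u$, with costs $g(i,u,j)$ and arbitrary transition probabilities. Let $\xi_{iu}$ be a sampled successor of $(i,u)$. In the spirit of Szepesvári and Littman (1999), put

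$$F(Q,\xi)(i,u)=g(i,u,\xi_{iu})+\Phi_{\xi_{iu}}\big(Q(\xi_{iu},\cdot)\big),$$

where each $\Phi_j$ is any monotone function that commutes with the addition of constants. This allows minima, soft minima, and values of games with infinitely many strategies. The vector $T^m(0)$ consists of the $m$-stage Q-factors. At this level of generality, $T^m(0)/m$ is not assumed to converge.

**PROPOSITION 6.1.** *Let $Q^k$ be generated by (1). Under Assumption 3.2, or w.p.1 under Assumption 3.1,*

$$\frac{\max Q^k}{t_k}\to\lim_m\frac{\max T^m(0)}m,\qquad\frac{\min Q^k}{t_k}\to\lim_m\frac{\min T^m(0)}m .$$

*If the $\Phi_j$ are semialgebraic and Assumption 3.2 holds, then $Q^k/t_k\to\lim_mT^m(0)/m$.*

*Proof.* Assumption 2.1 holds with $N(Q)=\max Q$, both for $F$ and for $-F(-Q,\xi)$. Apply Propositions 3.1, 3.2, and 4.2. □

In particular, whenever the average cost is independent of the initial pair, every component of $Q^k/t_k$ converges to it. This requires no regularity of the $\Phi_j$ and no solution of the average cost Bellman equation.

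## 7. An extension to constant stepsizes

Let the algorithm be synchronous with $\gamma(k)\equiv\gamma\in(0,1]$, and let $\{\xi^k\}$ be stationary and ergodic. Put

$$G_\xi=(1-\gamma)I+\gamma F_\xi,\qquad f^k=G_{\xi^{k-1}}\cdots G_{\xi^0}0 .$$

The sequence $\max f^k$ is subadditive and $\min f^k$ is superadditive. By the theorem of Kingman (1968), their quotients by $k$ converge w.p.1 to

$$\lambda^+=\inf_k\frac{E[\max f^k]}k,\qquad\lambda^-=\sup_k\frac{E[\min f^k]}k . \tag{16}$$

Thus $N(x^k)/t_k\to\rho(\gamma):=\lambda^+/\gamma$ from every initial point. Lemmas 3.1 and 3.2 show that $\rho(\gamma)\to\rho$ as $\gamma\to0$, so we set $\rho(0)=\rho$.

For general random nonexpansive maps, Gouëzel and Karlsson (2020) represent the rate of escape by a metric functional that depends on the sample path. Their maps are composed in the reverse order. For the averaged maps $G_\xi$, one nonrandom linear functional suffices.

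**PROPOSITION 7.1.** *Suppose that $\xi$ takes finitely many values. Then $\rho(\cdot)$ is continuous on $[0,1)$. For each $\gamma\in(0,1)$, there is a nonrandom $\ell\in K$ with $\langle\ell,x^k\rangle/t_k\to\rho(\gamma)$ w.p.1. If $N$ is a strictly convex norm, then $x^k/t_k$ converges w.p.1 to a nonrandom vector.*

*Proof.* Discard values of probability zero. Call a family $F'_\omega$ of topical maps on $A(\Lambda)$, for a face $\Lambda$, a *minorant* if

$$F_\omega f\ge F'_\omega(f|_\Lambda)\ \text{ on }\Lambda\qquad\forall\,f,\omega .$$

This notion is transitive and does not involve $\gamma$. We claim that, for $0<\gamma<1$,

$$\lambda^+(F)=\sup\{\lambda^-(F'):F'\text{ is a minorant}\}. \tag{17}$$

Monotonicity gives "$\ge$". We prove "$\le$" by induction on $\dim K$. If $\lambda^-(F)=\lambda^+(F)$, as in dimension zero, take $F'=F$. Otherwise fix $\epsilon>0$ and put $\mu=\lambda^+(F)-\epsilon$. It suffices to find a minorant on a proper face with $\lambda^+(F')\ge\mu$.

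We first select favorable times, in the manner of Karlsson and Margulis (1999). The sequence $M_k=\max f^k-\mu k$ satisfies $M_k/k\to\epsilon$ and $M_{k+1}-M_k\le C$ for a constant $C>0$. Call $r$ *good* if $M_k\ge M_r$ for all $k\ge r$. The sequence $\min_{k\ge r}M_k$ is asymptotic to $\epsilon r$. It increases only at good times, and then by at most $C$. So good times have lower density at least $\epsilon/C$, and Fatou's lemma gives $\limsup_rP(r\text{ is good})>0$.

Extend $\{\xi^k\}$ to a two-sided stationary sequence. Let $f^{r,k}$ be the state at time $k\ge0$ of the iteration started from 0 at time $-r$. Consider the events

$$\max f^{r,k}\ge\max f^{r,0}+\mu k\ \ \forall k\ge0,\qquad\max f^{r,0}-\min f^{r,0}\ge\sqrt r .$$

By stationarity and the inequality $\lambda^-<\lambda^+$, their probabilities do not tend to zero. Hence, with positive probability, they occur along a sequence $r_j\to\infty$. Fix such a path on which every finite word also occurs in $\xi^0,\xi^1,\dots$ with its correct frequency.

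Put $u_j^k=f^{r_j,k}-\max f^{r_j,0}$. Pass to the subsequence that Lemma 2.2(c) provides for $u_j^0$, and let $u^k$ be the upper limit of $u_j^k$ as $j\to\infty$. Then $\operatorname{dom}u^0$ lies in a proper face, and $\mu k\le\sup u^k<\infty$. For constants $C_k$ independent of $j$,

$$u_j^{k+1}\le(1-\gamma)u_j^k+C_k .$$

Since $\gamma<1$, this gives $\operatorname{dom}u^{k+1}\subset\operatorname{dom}u^k$. The smallest faces containing these domains are nested, so they equal one proper face $\Lambda$ for all $k\ge k_0$.

By Lemma 2.2(b), for $k\ge k_0$ and $f\in A(\Lambda)$,

$$f\ge u^k\ \text{ on }\Lambda\quad\Longrightarrow\quad G^\Lambda_{\xi^k}f\ge u^{k+1}\ \text{ on }\Lambda. \tag{18}$$

Every $\omega$ occurs after $k_0$. Lemma 2.1 therefore shows that each $G_\omega^\Lambda=(1-\gamma)I+\gamma F_\omega^\Lambda$ is finite, and that each $F_\omega^\Lambda$ is topical. By (3), $F^\Lambda$ is a minorant. Iterating (18) gives

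$$\max_\Lambda G^\Lambda_{\xi^{k-1}}\cdots G^\Lambda_{\xi^{k_0}}0\ge\mu k-\sup u^{k_0}.$$

Cut this product into blocks of length $L$, use subadditivity, and average over the $L$ possible offsets. The word frequencies then give

$$\mu\le L^{-1}E\big[\max_\Lambda G^\Lambda_{\xi^{L-1}}\cdots G^\Lambda_{\xi^0}0\big]\qquad\forall L.$$

Thus $\lambda^+(F^\Lambda)\ge\mu$, which proves (17).

The expectations in (16) are continuous in $\gamma$. So $\lambda^+(F)$ is upper semicontinuous in $\gamma$, and each $\lambda^-(F')$ is lower semicontinuous. By (17), $\lambda^+(F)$ is continuous on $(0,1)$. Continuity of $\rho(\cdot)$ at zero was shown above.

Finally, (17) supplies nonrandom points $\ell_j\in K$ with $\liminf_kf^k(\ell_j)/k\ge\lambda^+-1/j$ w.p.1. The affine functions $f^k/k$ are uniformly bounded, and hence equicontinuous. Any limit point $\ell$ of $\{\ell_j\}$ therefore has the required property. The last assertion follows as in Proposition 4.1. □

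*Remark* 7.1. The endpoint $\gamma=1$ must be excluded. On $\mathbb R$, take $F(x,\xi)=\xi(|x|+1)$ with independent fair signs. Then $\rho(1)=1$. For $0<\gamma<1$,

$$E|x^{k+1}|\le\max\{\gamma,1-\gamma\}\,E|x^k|+\gamma,$$

so $\rho(\gamma)=0$.

## 8. Conclusions

Nonexpansiveness of the individual sample maps controls stochastic approximation even when no fixed point exists. In finite dimension, the iterates escape at exactly the rate of the mean dynamics, although the noise may grow with them. The examples show that this does not follow from properties of the mean map and a linear growth bound on the noise.

Two questions are not settled here. When $\rho=0$, our results give sublinear growth but do not decide boundedness. We also do not know whether Proposition 4.2 extends to norms that are neither polyhedral nor strictly convex.

## REFERENCES

J. Abounadi, D. P. Bertsekas, and V. Borkar (2002), *Stochastic approximation for nonexpansive maps: Application to Q-learning algorithms*, SIAM J. Control Optim., 41, pp. 1–22.

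E. M. Alfsen (1971), *Compact Convex Sets and Boundary Integrals*, Springer-Verlag, Berlin.

T. Bewley and E. Kohlberg (1976), *The asymptotic theory of stochastic games*, Math. Oper. Res., 1, pp. 197–208.

J. Bochnak, M. Coste, and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer-Verlag, Berlin.

J. Bolte, S. Gaubert, and G. Vigeral (2015), *Definable zero-sum stochastic games*, Math. Oper. Res., 40, pp. 171–191.

M. Bravo and R. Cominetti (2024), *Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds*, SIAM J. Control Optim., 62, pp. 191–219.

A. D. Burbanks, R. D. Nussbaum, and C. T. Sparrow (2003), *Extension of order-preserving maps on a cone*, Proc. Roy. Soc. Edinburgh Sect. A, 133, pp. 35–59.

D. Cortild, C. Cartis, and J. Peypouquet (2026), *Stochastic Krasnoselskii–Mann iterations: Convergence without uniformly bounded variance*, arXiv:2604.22581.

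S. Gaubert and G. Vigeral (2012), *A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces*, Math. Proc. Cambridge Philos. Soc., 152, pp. 341–363.

S. Gouëzel and A. Karlsson (2020), *Subadditive and multiplicative ergodic theorems*, J. Eur. Math. Soc., 22, pp. 1893–1915.

A. Karlsson and G. A. Margulis (1999), *A multiplicative ergodic theorem and nonpositively curved spaces*, Comm. Math. Phys., 208, pp. 107–123.

J. F. C. Kingman (1968), *The ergodic theory of subadditive stochastic processes*, J. Roy. Statist. Soc. Ser. B, 30, pp. 499–510.

E. Kohlberg and A. Neyman (1981), *Asymptotic behavior of nonexpansive mappings in normed linear spaces*, Israel J. Math., 38, pp. 269–275.

A. Neyman (2003), *Stochastic games and nonexpansive maps*, in Stochastic Games and Applications, Kluwer, Dordrecht, pp. 397–415.

J. Paeng, J. Park, and E. K. Ryu (2023), *Coordinate-update algorithms can efficiently detect infeasible optimization problems*, arXiv:2305.12211.

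A. Pazy (1971), *Asymptotic behavior of contractions in Hilbert space*, Israel J. Math., 9, pp. 235–240.

E. Solan (2003), *Continuity of the value of competitive Markov decision processes*, J. Theoret. Probab., 16, pp. 831–845.

C. Szepesvári and M. L. Littman (1999), *A unified analysis of value-function-based reinforcement-learning algorithms*, Neural Computation, 11, pp. 2017–2060.

S. Thrun and A. Schwartz (1993), *Issues in using function approximation for reinforcement learning*, in Proceedings of the 1993 Connectionist Models Summer School, Erlbaum, Hillsdale, NJ.

J. N. Tsitsiklis (1994), *Asynchronous stochastic approximation and Q-learning*, Machine Learning, 16, pp. 185–202.

C. Walsh (2007), *The horofunction boundary of finite-dimensional normed spaces*, Math. Proc. Cambridge Philos. Soc., 142, pp. 497–507.
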